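# On Unambiguous Teaching with Sample Complexity Linear in VCD

Claude

*Autonomous unpublished manuscript*

## Abstract

A teaching model is unambiguous if the learner can identify the target without knowing which of the admissible teachers produced the examples. Recursive teaching has this property, but its worst-case complexity has recently been shown to be quadratic in the VC-dimension (VCD). The known teachers of linear complexity rely on arbitrary choices shared with the learner, and Mansouri, Simon, Singla and Zilles asked whether such ambiguity is the price of a VCD bound. We show that, up to a constant factor, it is not, provided that the examples may be ordered. A single rule, which makes no use of the names of instances or concepts, identifies every concept of every finite class of VC-dimension $d$ from a sequence of $O(d)$ examples. For unordered batches in which an example may be repeated, $O(d\log\log d)$ examples suffice. The previous bound in both settings was $O(d^2)$. For batches without repetition we obtain only partial results.

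## 1 Introduction

In machine teaching, a helpful teacher chooses labeled examples from which a learner is to recover a target concept. The number of examples needed depends on what the two parties may agree on beforehand. A central goal of the theory has been a model that excludes arbitrary agreements and yet needs only $O(\mathrm{VCD})$ examples.

For a long time, the leading candidate was the Recursive Teaching Dimension (RTD, Zilles et al., 2011), whose learner is derived from the concept class alone. Hu et al. [2017] proved $\mathrm{RTD}=O(\mathrm{VCD}^2)$, and this bound is now known to be tight [Chen et al., 2026, Benevides et al., 2026, Hanneke and Shaeiri, 2026]. The latter two papers prove the same lower bound for the No-Clash Teaching Dimension (NCTD, Kirkpatrick et al., 2019). It therefore applies to every batch model that is collusion-free in the sense of Goldman and Mathias [1996].

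Linear bounds are available in other models, both for sequences [Mansouri et al., 2019] and for batches, where Mansouri et al. [2022] proved $\mathrm{STD}_{\min}\le\mathrm{VCD}$ for a variant of subset teaching. Both constructions process the instances in an arbitrarily chosen order. Mansouri et al. [2022] observed that two optimal $\mathrm{STD}_{\min}$-teachers may use the same sample for different concepts. They called a model *unambiguous* if this cannot happen, and asked whether ambiguity is inherent in natural models bounded by VCD.

The quadratic lower bounds make this question more pressing. A recursive learner needs no arbitrary conventions, and it also tolerates additional examples. The second property is now known to cost $\Theta(\mathrm{VCD}^2)$ examples. The main problem addressed in this paper is the cost of the first.

We begin by defining the Unambiguous Teaching Dimension (UTD), the optimal complexity of unambiguous models that do not depend on the names of the instances. For classes of VC-dimension $d$, our results are as follows.

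- With sequences of examples, the worst-case value of UTD is $\Theta(d)$ (Theorem 12).
- With batches in which an example may occur up to four times, it is $O(d\log\log d)$ (Theorem 13).
- With batches that are sets, it is at most $d$ whenever the automorphism group of the class has prime power order (Proposition 14).

To our knowledge, the best previous general bound in all three formats was the $O(d^2)$ bound inherited from RTD. We do not improve it for arbitrary classes in the third format, which is the one used by Mansouri et al. [2022].

Our main tool is a quantitative form of their idea that a learner may discard a consistent concept for which the examples are not "important". It also yields a result on permutation groups: a set whose orbit has VC-dimension $d$ is preserved by the pointwise stabilizer of some $O(d)$ points (Corollary 9).

## 2 Preliminaries

Let $X$ be a finite domain. A *concept* is a subset $C\subseteq X$, identified with its indicator function, and a *concept class* $\mathcal C$ is a nonempty set of concepts. A *labeled example* for $C$ is a pair $(x,C(x))$, and a *sample set* for $C$ is a set of such pairs. If $S$ is any collection of labeled examples, then $\mathcal C[S]$ denotes the set of concepts in $\mathcal C$ consistent with $S$. We call $S$ a *teaching set* for $C$ wrt $\mathcal C$ if $\mathcal C[S]=\{C\}$.

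We write $\mathrm{dist}(C,C')=|C\triangle C'|$. Logarithms and entropies are to base 2. Classes with a single concept need no examples, so we assume throughout that $d\ge1$. By Sauer's Lemma [Sauer, 1972], a class of VC-dimension at most $d$ realizes at most $(e\ell/d)^d$ labelings of any sequence of $\ell\ge d$ instances.

Similarly to Simon and Telle [2024], we distinguish several *formats*: a *sample* is either a sequence, a multiset, or a set of labeled examples. Its size is counted with repetitions. A *teacher* $T$ assigns to each $C\in\mathcal C$ a sample consistent with $C$, and its *order* is the largest size of these samples. A *learner* $L$ is a partial map from samples to concepts. It *matches* $T$ if $L(T(C))=C$ for all $C\in\mathcal C$.

A bijection $g:X\to X'$ acts in the obvious way on concepts, classes, samples and teachers. It is an *automorphism* of $\mathcal C$ if $X'=X$ and $g\mathcal C=\mathcal C$. We call a construction *name-free* if it commutes with all bijections.

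The following result will be needed only for Theorem 13. Here $\mathrm{Ldim}$ denotes the Littlestone dimension.

**Theorem 1 (Hanneke and Shaeiri [2026, Theorem 58])** *There is a constant $c$ such that every finite class $\mathcal F$ with $\mathrm{VCD}(\mathcal F)=d\ge1$ satisfies $\mathrm{RTD}(\mathcal F)\le c\,d\log(1+\mathrm{Ldim}(\mathcal F)/d)$.*

Recall that $\mathrm{Ldim}(\mathcal F)\le\log|\mathcal F|$, and that some concept has a teaching set of size at most $\mathrm{RTD}(\mathcal F)$. The bound in Theorem 1 is nondecreasing in $d$. Hence every class $\mathcal F$ with $\mathrm{VCD}(\mathcal F)\le d$ contains a concept with a teaching set of size at most

$$c\,d\log\bigl(1+(\log|\mathcal F|)/d\bigr).\tag{1}$$

## 3 Unambiguous Teaching Models

By a *teaching model* we mean an assignment of a nonempty family of teachers to every concept class. Its complexity on a class is the largest order in this family. For parameters such as RTD and $\mathrm{STD}_{\min}$, the family consists of the admissible teachers of optimal order.

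**Definition 2 (Mansouri et al. [2022])** *A teaching model is unambiguous if, for every class and any two of its teachers $T,T'$ for that class, $T(C)=T'(C')$ implies $C=C'$.*

Without a further requirement, unambiguity is trivial to achieve: number the instances and admit only the lexicographically first $\mathrm{STD}_{\min}$-teacher. We exclude this by considering name-free models. All models compared by Mansouri et al. [2022] are name-free.

**Definition 3** *A learner $L$ is symmetric on $\mathcal C$ if $L(gS)=gL(S)$ for every automorphism $g$ of $\mathcal C$ and every $S$ in the domain of $L$. The Unambiguous Teaching Dimension of $\mathcal C$ is the smallest order of a teacher matched by a symmetric learner. Depending on the format, it is denoted by $\mathrm{UTD}_{\rm seq}(\mathcal C)$, $\mathrm{UTD}_{\rm multi}(\mathcal C)$, or $\mathrm{UTD}_{\rm set}(\mathcal C)$.*

This parameter plays the role for unambiguity that NCTD plays for collusion-freeness.

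**Proposition 4** *In each format, $\mathrm{UTD}(\mathcal C)$ is the smallest complexity on $\mathcal C$ of any name-free unambiguous teaching model.*

**Proof.** Given such a model, set $L(T(C))=C$ for all its teachers $T$ and all $C\in\mathcal C$. This is well-defined by unambiguity. It is symmetric because the family of teachers is closed under automorphisms.

Conversely, choose one class of each isomorphism type and an optimal symmetric learner for it. The matching teachers of optimal order form an unambiguous family that is closed under automorphisms. Its image in an isomorphic class therefore does not depend on the isomorphism used, and we obtain a name-free model. $\square$

A learner may ignore order and repetitions, and RTD is unambiguous [Mansouri et al., 2022]. Thus

$$\mathrm{UTD}_{\rm seq}\le\mathrm{UTD}_{\rm multi}\le\mathrm{UTD}_{\rm set}\le\mathrm{RTD}.$$

## 4 Selecting a Concept by Importance

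Recursive teaching repeatedly removes a concept that has a small teaching set. By the lower bounds cited above, there are classes in which every teaching set has size $\Omega(d^2)$. In this section we give a different name-free rule, which singles out some concept with $O(d)$ examples. Fix a class $\mathcal V$ with $\mathrm{VCD}(\mathcal V)\le d$.

**Definition 5** *A sequence $A$ of instances is $r$-important for $C\in\mathcal V$ if the concepts of $\mathcal V$ within distance $r$ of $C$ realize at least $2^{|A|/128}$ labelings of $A$.*

*A tower is a possibly empty list $(B_1,r_1),\dots,(B_s,r_s)$ of nonempty sequences of instances $B_j$ and integers $1\le r_1<\dots<r_s\le3|X|$. It is important for $C$ if, for every $j$, the concatenation $B_1\cdots B_j$ is $r_j$-important for $C$. Its length is $\sum_j|B_j|$ and its weight is $\sum_j|B_j|/r_j$.*

For instance, a single instance $x$ is 1-important for $C$ exactly when flipping the label of $x$ gives another concept of $\mathcal V$. This is the condition behind the reduction $\mathcal V^x$ used by Floyd and Warmuth [1995] and by Mansouri et al. [2022]. Their recursions delete instances one at a time, which requires an ordering of the domain. We let the radius grow instead.

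For a nonempty set $\mathcal F$ of concepts, let $\mathrm{maj}(\mathcal F)$ be the set of instances contained in more than half of its members. Let $\mathrm{rad}(\mathcal F)$ be the smallest distance from a member of $\mathcal F$ to $\mathrm{maj}(\mathcal F)$, and let $\mathrm{core}(\mathcal F)$ be the set of members attaining this distance. We put $\mathrm{core}(\emptyset)=\emptyset$.

**Definition 6** *A plan consists of block lengths $b_1,\dots,b_s\ge1$, radii $r_1,\dots,r_s$ as in a tower, and further block lengths $m_1,\dots,m_t\ge0$. Its length is the sum of all block lengths. Given a sequence $\sigma$ of labeled examples of that length, cut it accordingly into blocks $B_1,\dots,B_s,E_1,\dots,E_t$ and proceed as follows.*

1. *Let $\mathcal W$ be the set of concepts in $\mathcal V$ for which the tower $(B_1,r_1),\dots,(B_s,r_s)$ is important. Labels are ignored in this step.*
2. *Let $\mathcal U_1=\mathrm{core}(\mathcal W)$ and $\mathcal U_{i+1}=\mathrm{core}(\mathcal U_i[E_i])$ for $1\le i\le t$.*

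*We say that $\sigma$ selects $C$ in $\mathcal V$ under this plan if $\mathcal U_{t+1}=\{C\}$ and $C$ is consistent with $\sigma$.*

A plan contains only numbers, so selection under a fixed plan is name-free. From now on, let $K=155{,}200$. We have not tried to optimize this constant.

**Theorem 7** *There is a plan of length at most $Kd$ under which some sequence selects a concept in $\mathcal V$.*

Each block $E_i$ will halve the distance to the majority vote. There may be about $\log|X|$ such blocks, so it would not suffice to bound each of them by $O(d)$. The next lemma shows that whenever a halving step costs $m$ examples, an important sequence can be extended by $m$ instances. Its proof uses conditional variances, as in the packing argument of Haussler [1995], and the information revealed about a random half of a sample, as in Steinke and Zakynthinou [2020].

**Lemma 8** *Let $\mathcal U\subseteq\mathcal V$ be nonempty, and suppose that all its members are at distance exactly $R\ge1$ from some $Z\subseteq X$. Let $A$ be $r$-important for every member of $\mathcal U$, where $0\le r\le R/16$. Then there is an integer $m\ge0$ with both of the following properties.*

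*(i) Some sequence $E$ of $m$ labeled examples satisfies $\mathcal U[E]\ne\emptyset$ and $\mathrm{rad}(\mathcal U[E])\le R/2$.*

*(ii) For some sequence $B$ of $m$ instances, $AB$ is $3R$-important for some member of $\mathcal U$.*

**Proof.** Draw $C$ uniformly from $\mathcal U$, and then draw $x_1,x_2,\dots$ independently and uniformly from $C\triangle Z$. Note that $C(x_i)=1-Z(x_i)$. Let $\mathcal F_k$ be the set of members of $\mathcal U$ that agree with $C$ on $x_1,\dots,x_k$. Each of them generates these instances with the same probability $R^{-k}$. Hence, given $x_1,\dots,x_k$, the concept $C$ is uniform on $\mathcal F_k$.

Let $C'$ be a second, conditionally independent, uniform member of $\mathcal F_k$, and define

$$e_k=\frac{\mathbb E\,\mathrm{dist}(C,C')}{2R}=\frac1R\sum_{x\in X}\mathbb E\,\mathrm{Var}\bigl(C(x)\mid x_1,\dots,x_k\bigr).$$

By the law of total variance, $e_k$ is nonincreasing. It tends to 0, because $\mathcal F_k=\{C\}$ once all of $C\triangle Z$ has been drawn. Let $m$ be the smallest integer with $e_m\le1/4$.

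*Proof of (i).* Let $p(x)$ be the fraction of $\mathcal F_m$ containing $x$. Some outcome of $x_1,\dots,x_m$ satisfies $\sum_xp(x)(1-p(x))\le R/4$. Let $E$ be the corresponding labeled sequence, so that $\mathcal U[E]=\mathcal F_m$. The average distance from a member of $\mathcal F_m$ to $\mathrm{maj}(\mathcal F_m)$ is

$$\sum_x\min\{p(x),1-p(x)\}\le2\sum_xp(x)(1-p(x))\le R/2 .$$

*Proof of (ii).* The case $m=0$ is trivial, so assume $m\ge1$. Then $e_k>1/4$ for all $k\le m-1$. For each $C'\in\mathcal U$, fix a set $\mathcal N(C')\subseteq\mathcal V$ of $M=\lceil2^{|A|/128}\rceil$ concepts that lie within distance $r$ of $C'$ and label $A$ in distinct ways. Consider the following experiment.

1. Draw $C$ and $B=(x_1,\dots,x_m)$ as above.
2. Independently, draw fair bits $\xi=(\xi_1,\dots,\xi_m)$.
3. Draw $C'$ uniformly from the members of $\mathcal U$ that agree with $C$ on every $x_i$ with $\xi_i=1$.
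4. Draw $C''$ uniformly from $\mathcal N(C')$.

Let $Y_i$ be the indicator of $C''(x_i)\ne C(x_i)$. We claim that $Y_i$ carries a constant amount of information about $\xi_i$. To see this, condition on $\xi$ and consider two cases.

First, let $\xi_i=1$. The instances used in step 3 have the same joint distribution with $C'$ as with $C$. So, given $C'$, the instance $x_i$ is uniform on the $R$-element set $C'\triangle Z$ and independent of $C''$. Since $C'(x_i)=C(x_i)$, the probability of $Y_i=1$ is at most $r/R\le1/16$.

Second, let $\xi_i=0$, and let $k\le m-1$ be the number of ones in $\xi$. Given $C$, the instance $x_i$ is uniform on $C\triangle Z$ and independent of $(C',C'')$. The sets $C\triangle Z$ and $C'\triangle Z$ have equal size, so exactly half of $C\triangle C'$ lies in $C\triangle Z$. Thus $C'(x_i)\ne C(x_i)$ with probability $e_k>1/4$, whereas $C''(x_i)\ne C'(x_i)$ with probability at most $1/16$. The probability of $Y_i=1$ is therefore at least $3/16$.

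Consequently, both conditional distributions of $Y_i$ given $\xi_i$ are at total variation distance at least $1/16$ from their average. Pinsker's inequality gives

$$I(Y_i;\xi_i)\ge2\,(1/16)^2=1/128 .$$

Now let $\Lambda$ be the labeling of $AB$ by $C''$. Then

$$H(\Lambda\mid C,B)=I(\Lambda;\xi\mid C,B)+H(\Lambda\mid C,B,\xi).$$

The bits $\xi_i$ are independent of each other and of $(C,B)$, and each $Y_i$ is a function of $(\Lambda,C,B)$. Hence the first term equals $I(\Lambda,C,B;\xi)\ge\sum_iI(Y_i;\xi_i)\ge m/128$. The second term is at least $H(\Lambda\mid C,B,\xi,C')=\log M\ge|A|/128$.

It follows that, for some outcome of $(C,B)$, the labeling $\Lambda$ takes at least $2^{(|A|+m)/128}$ values. Each value is realized by a concept $C''\in\mathcal V$ with $\mathrm{dist}(C,C'')\le2R+r\le3R$. So $AB$ is $3R$-important for $C$. $\square$

**Proof of Theorem 7.** Suppose a tower of length $\ell\ge d$ is important for some concept. By Sauer's Lemma, $2^{\ell/128}\le(e\ell/d)^d$. Since $y>128\log(ey)$ for all $y\ge1600$, we obtain $\ell\le1600d$.

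In particular, only finitely many towers are important for some concept, and the empty tower is one of them. Among them, choose a tower $(B_1,r_1),\dots,(B_s,r_s)$ of maximum weight. Let $\mathcal W\neq\emptyset$ be the set of concepts for which it is important.

We construct the blocks $E_i$ one at a time, starting from $\mathcal U_1=\mathrm{core}(\mathcal W)$ and $R_1=\mathrm{rad}(\mathcal W)$. At step $i$, the set $\mathcal U_i$ is a nonempty subset of $\mathcal W$ whose members are all at distance exactly $R_i$ from one subset of $X$. If $R_i=0$, then $\mathcal U_i$ is a singleton and we stop.

Otherwise, let $j$ be the number of radii of the tower that are at most $R_i/16$. Apply Lemma 8 to $\mathcal U_i$ with $A=B_1\cdots B_j$ and $r=r_j$, where $A$ is empty and $r=0$ if $j=0$. Let $m_i$ and $E_i$ be as given by the lemma, and put

$$\mathcal U_{i+1}=\mathrm{core}(\mathcal U_i[E_i]),\qquad R_{i+1}=\mathrm{rad}(\mathcal U_i[E_i])\le R_i/2 .$$

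The process ends with a single concept $C^*$, which is consistent with every $E_i$. After labeling the tower by $C^*$, the sequence $B_1\cdots B_sE_1\cdots E_t$ selects $C^*$ under the corresponding plan.

It remains to bound $\sum_im_i$. Suppose $m_i\ge1$, and let $B$ be the sequence from Lemma 8(ii) at step $i$. Then

$$(B_1,r_1),\dots,(B_j,r_j),(B,3R_i)$$

is a tower. It is important for the concept provided by the lemma, because that concept lies in $\mathcal W$. Its weight cannot exceed that of the chosen tower, so

$$\frac{m_i}{3R_i}\le\sum_{l:\ r_l>R_i/16}\frac{|B_l|}{r_l}.$$

This also holds when $m_i=0$. Since the numbers $R_i$ at least halve at each step, those below $16r_l$ sum to at most $32r_l$. Therefore

$$\sum_im_i\le3\sum_l\frac{|B_l|}{r_l}\sum_{i:\ R_i<16r_l}R_i\le96\sum_l|B_l| .$$

The length of the plan is thus at most $97\cdot1600d=Kd$. $\square$

Theorem 7 has a consequence that does not mention teaching. It is in the spirit of the lemma of Baldwin and Saxl [1976], which bounds irredundant intersections of subgroups by a VC-dimension. Here, however, nothing is assumed about the VC-dimension of the family of stabilizers.

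**Corollary 9** *Let a group $G$ act on a finite set $X$, let $C\subseteq X$, and suppose that $\{gC\mid g\in G\}$ has VC-dimension $d$. Then there is a set of at most $Kd$ points whose pointwise stabilizer in $G$ preserves $C$.*

**Proof.** Apply Theorem 7 to the orbit of $C$. After translating by an element of $G$, we have a sequence $\sigma$ that selects $C$. If $g$ fixes every instance of $\sigma$, then $\sigma=g\sigma$ also selects $gC$ under the same plan. So $gC=C$. $\square$

## 5 Relationship of UTD to VCD

Let $\mathcal C$ have VC-dimension $d$. As in recursive teaching, we will remove the selectable concepts layer by layer. The learner then has to know in which layer to look. We show that $d$ further examples convey this in a name-free way. The first step is based on the polynomial proof of Sauer's Lemma [Gurvits, 1997, Smolensky, 1997].

**Lemma 10** *Let $\mathbb F$ be a field and let $\mathcal Q_1,\dots,\mathcal Q_n$ partition $\mathcal C$ into nonempty parts. Then there are sample sets $S_1,\dots,S_n$ of size $d$ such that, over $\mathbb F$, the matrix $(|\mathcal Q_i[S_j]|)_{i,j}$ is nonsingular and has no zero on its diagonal.*

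**Proof.** On any $d+1$ instances, some labeling is not realized by $\mathcal C$. Its indicator is a product of $d+1$ factors of the form $C(x)$ or $1-C(x)$, and it vanishes on $\mathcal C$. Expanding it expresses the product of the $d+1$ functions $C\mapsto C(x)$ through products of fewer. Hence products of at most $d$ such functions span $\mathbb F^{\mathcal C}$.

Each of these products is a sum of indicators of sets $\mathcal C[S]$ with $|S|=d$, so those indicators span $\mathbb F^{\mathcal C}$ as well. No nontrivial combination of the indicators of the $\mathcal Q_i$ can be orthogonal to all of them. Thus the matrix $(|\mathcal Q_i[S]|)_{i,S}$ has rank $n$. Choose $n$ independent columns and order them according to a nonzero term of the determinant. $\square$

**Lemma 11** *From any ordered partition of $\mathcal C$ into nonempty layers $\mathcal P_1,\mathcal P_2,\dots$ one can construct, in a name-free way, a partial map $\iota$ on sample sets of size $d$ such that every $C\in\mathcal P_i$ has a sample set $S$ with $\iota(S)=i$.*

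**Proof.** Relative to an ordered partition $\mathcal Q_1,\dots,\mathcal Q_n$, call $(|\mathcal Q_1[S]|,\dots,|\mathcal Q_n[S]|)$ the *profile* of $S$. The *signature* of a concept is the sorted list of the profiles of its sample sets of size $d$. Starting from the layers, split every part according to signatures, and order its pieces lexicographically by signature. Repeat until nothing changes.

Let $\mathcal Q_1,\dots,\mathcal Q_n$ be the final partition. By Lemma 10 over $\mathbb Q$, there are distinct profiles $\pi_1,\dots,\pi_n$ of sample sets of size $d$ such that the $j$th entry of $\pi_j$ is positive. Take the lexicographically first such tuple. If $S$ has profile $\pi_j$, let $\iota(S)$ be the index of the layer containing $\mathcal Q_j$.

Some member of $\mathcal Q_j$ has a sample set with profile $\pi_j$. All members have the same signature, so every member has one. $\square$

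We can now prove our main result.

**Theorem 12** *Every concept class satisfies $\mathrm{UTD}_{\rm seq}(\mathcal C)\le(K+1)\,\mathrm{VCD}(\mathcal C)$. For every $d$, some class of VC-dimension $d$ satisfies $\mathrm{UTD}_{\rm seq}(\mathcal C)\ge d$.*

**Proof.** Fix an enumeration of all plans, the same for all classes. For a nonempty $\mathcal V\subseteq\mathcal C$, let $w(\mathcal V)$ be the first plan of length at most $Kd$ under which some sequence selects a concept in $\mathcal V$. It exists by Theorem 7.

Let $\mathcal V_1=\mathcal C$. While $\mathcal V_i\neq\emptyset$, let $\mathcal P_i$ be the set of all concepts selected in $\mathcal V_i$ by some sequence under $w(\mathcal V_i)$, and put $\mathcal V_{i+1}=\mathcal V_i\setminus\mathcal P_i$. Let $\iota$ be given by Lemma 11.

To teach $C\in\mathcal P_i$, the teacher lists a sample set $S$ for $C$ with $\iota(S)=i$, followed by a sequence that selects $C$. The learner obtains $i$ from the first $d$ examples and applies the plan $w(\mathcal V_i)$ in $\mathcal V_i$ to the rest. Every step of this construction is name-free, so the learner is symmetric.

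For the lower bound, take all $d$-element subsets of a domain of size $2d$. This class has VC-dimension $d$. A sample for $C$ with fewer than $d$ examples omits an instance in $C$ and an instance outside $C$. Exchanging the two is an automorphism that fixes the sample and changes $C$. $\square$

**Observation.** The same upper bound holds for sequences without repetition. Apply Lemma 10 to the orbits $\mathcal Q_j$ of the automorphism group and pick $C_j\in\mathcal Q_j[S_j]$. Let $\sigma_j$ list $S_j$, followed by those examples for $C_j$ on the points from Corollary 9 that are not yet listed. If $g\sigma_j=h\sigma_l$, then $S_j$ and $S_l$ give the same column, so $j=l$, and Corollary 9 yields $gC_j=hC_j$. Hence $L(g\sigma_j)=gC_j$ defines a symmetric learner.

Next, we remove the order. The possible orders of a batch lead to only $2^{O(d\log d)}$ concepts, and a class of this size contains a concept with a small teaching set.

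**Theorem 13** *Every class of VC-dimension $d\ge4$ satisfies $\mathrm{UTD}_{\rm multi}(\mathcal C)=O(d\log\log d)$. No example needs to occur more than four times in a batch.*

**Proof.** Put $k=Kd$. For a nonempty $\mathcal V\subseteq\mathcal C$ and a sample set $A$ of size at most $k$, let $\mathcal F(\mathcal V,A)$ consist of the concepts in $\mathcal V[A]$ that are selected in $\mathcal V$, under $w(\mathcal V)$, by some sequence with entries in $A$. Then $|\mathcal F(\mathcal V,A)|\le k^k$, and this set is nonempty for at least one $A$. By (1), whenever it is nonempty, one of its members has a teaching set wrt $\mathcal F(\mathcal V,A)$ of size at most

$$k'=c\,d\log(1+K\log(Kd))=O(d\log\log d).$$

Let $\mathcal P(\mathcal V)$ be the set of all concepts $C$ for which there are sample sets $A,E$ with $|A|\le k$, $|E|\le k'$ and $\mathcal F(\mathcal V,A)[E]=\{C\}$. We have shown that $\mathcal P(\mathcal V)\ne\emptyset$. Define layers by $\mathcal V_1=\mathcal C$, $\mathcal P_i=\mathcal P(\mathcal V_i)$ and $\mathcal V_{i+1}=\mathcal V_i\setminus\mathcal P_i$, and let $\iota$ be given by Lemma 11.

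To teach $C\in\mathcal P_i$, the teacher chooses such $A$ and $E$, as well as a sample set $S$ for $C$ with $\iota(S)=i$. Each example of $A\cup E\cup S$ is put into the batch once, once more if it lies in $A$, and twice more if it lies in $S$.

The learner recovers $A$ and $S$ from the multiplicities. It outputs the member of $\mathcal F(\mathcal V_{\iota(S)},A)$ that is consistent with the batch, if there is exactly one. This learner is name-free and returns $C$. The batch has size at most $4(k+k'+d)$. $\square$

Without Theorem 1, repeated halving of $\mathcal F(\mathcal V,A)$ gives the bound $O(d\log d)$.

## 6 A Note on Teaching with Sets

In the proof of Theorem 13, repetitions serve only to tell the parts of the batch apart. Without them, an automorphism might exchange examples from different parts, and thereby produce a competing concept that $E$ was not chosen to exclude. We have not been able to overcome this in general, but we can treat two families of classes.

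**Proposition 14** *Let $\mathcal C$ have VC-dimension $d$.*

*(i) If $d\geq4$ and every instance has at least three duplicates, that is, other instances labeled in the same way by all concepts, then $\mathrm{UTD}_{\rm set}(\mathcal C)=O(d\log\log d)$.*

*(ii) If the order of the automorphism group of $\mathcal C$ is a power of a prime $p$, then $\mathrm{UTD}_{\rm set}(\mathcal C)\le d$.*

**Proof.** (i) Identify duplicate instances and apply Theorem 13 to the resulting class. Replace repetitions of an example by examples on distinct duplicates. Every automorphism of $\mathcal C$ induces an automorphism of the identified class, so the resulting learner is symmetric.

(ii) Apply Lemma 10 over $\mathbb F_p$ to the orbits $\mathcal Q_1,\dots,\mathcal Q_n$ of the automorphism group. The stabilizer of the set $S_j$ is a $p$-group acting on $\mathcal Q_j[S_j]$, whose size is not divisible by $p$. It therefore fixes some $C_j\in\mathcal Q_j[S_j]$. The sets $S_j$ lie in distinct orbits, since their columns are distinct. Hence $L(gS_j)=gC_j$ is a well-defined symmetric learner, and it reaches every concept. $\square$

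Duplicating instances changes none of VCD, RTD and NCTD. Part (i) thus covers classes on which both RTD and NCTD are $\Theta(d^2)$.

## 7 Conclusions

The quadratic lower bounds for RTD and NCTD left open whether linear teaching complexity requires arbitrary conventions between teacher and learner. We have shown that it does not for sequences, and that near-linear complexity does not for batches with repetition. Table 1 summarizes the comparison.

| Parameter | Format | Unambiguous | Worst case at VC-dimension $d$ |
|---|---|---|---|
| RTD | sets | yes | $\Theta(d^2)$ |
| NCTD | sets | no | $\Theta(d^2)$ |
| $\mathrm{STD}_{\min}$ | sets | no | $d$ |
| $\mathrm{UTD}_{\rm seq}$ | sequences | yes | $\Theta(d)$ **(Theorem 12)** |
| $\mathrm{UTD}_{\rm multi}$ | multisets | yes | $O(d\log\log d)$ **(Theorem 13)** |
| $\mathrm{UTD}_{\rm set}$ | sets | yes | between $d$ and $O(d^2)$ |

Table 1: Worst-case complexity of name-free teaching models.

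Our learners derive the meaning of every sample from the class itself, but they do read information from the teacher's choice of examples. We make no claim about their computational efficiency, or about the monotonicity postulates of Mansouri et al. [2022]. The main remaining question is whether $\mathrm{UTD}_{\rm set}=O(\mathrm{VCD})$. We know of no class on which $\mathrm{UTD}_{\rm set}$ even exceeds VCD. By Proposition 14, the automorphism group of such a class must have order divisible by two distinct primes.

## References

J. T. Baldwin and J. Saxl. Logical stability in group theory. *J. Austral. Math. Soc.*, 21, 1976.

F. Benevides, A. da Cunha, A. Ibiapina, and R. F. Moura. Quadratic lower bounds for recursive teaching, no-clash teaching and stable sample compression. arXiv:2612.21318, 2026.

Z. Chen, Y. Liang, and X. Wang. Quadratic lower bound for recursive teaching dimension of finite VC classes. arXiv:2612.20212, 2026.

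S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning*, 21, 1995.

S. A. Goldman and H. D. Mathias. Teaching a smarter learner. *J. Comput. Syst. Sci.*, 52, 1996.

L. Gurvits. Linear algebraic proofs of VC-dimension based inequalities. In *EuroCOLT*, 1997.

S. Hanneke and A. Shaeiri. Refuting the RTD, NCTD, and stable sample compression conjectures. arXiv:2612.23478, 2026.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69, 1995.

L. Hu, R. Wu, T. Li, and L. Wang. Quadratic upper bound for recursive teaching dimension of finite VC classes. In *COLT*, 2017.

D. Kirkpatrick, H. U. Simon, and S. Zilles. Optimal collusion-free teaching. In *ALT*, 2019.

F. Mansouri, Y. Chen, A. Vartanian, X. Zhu, and A. Singla. Preference-based batch and sequential teaching: Towards a unified view of models. In *NeurIPS*, 2019.

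F. Mansouri, H. U. Simon, A. Singla, and S. Zilles. On batch teaching with sample complexity bounded by VCD. In *NeurIPS*, 2022.

N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 13, 1972.

H. U. Simon and J. A. Telle. MAP- and MLE-based teaching. *JMLR*, 25, 2024.

R. Smolensky. Well-known bound for the VC-dimension made easy. *Computational Complexity*, 6, 1997.

T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. In *COLT*, 2020.

S. Zilles, S. Lange, R. Holte, and M. Zinkevich. Models of cooperative teaching and learning. *JMLR*, 12, 2011.
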